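\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\id}{\mathrm{id}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\pout}{\widehat p_{\mathrm{out}}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cU}{\mathcal U}
\allowdisplaybreaks

\title{Diffusion Sampling with Shallow Neural Networks: Width Barriers,
Depth Separation, and an Exact Loss--Accuracy Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that diffusion models trained by denoising score matching (DSM) with
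shallow networks cannot avoid the curse of dimensionality, even for strongly
log-concave data. We construct a density on $\RR^d$ whose log-Hessian is
$-I_d+o(1)$ at every point and every diffusion time. For this density, the standard
stochastic reverse sampler with shallow networks of width at most
$\exp(d^{1/3}/\log d)$ has total-variation error at least $e^{-B}-o(1)$ whenever
its DSM loss exceeds that of the data-independent Gaussian score by at most $B$.
The bound holds for unrestricted weights, any activation of polynomial growth,
and arbitrarily many steps. In particular, exact DSM minimizers have error
$1-o(1)$. The curve $e^{-B}$ is attained by shallow ReLU samplers of polynomial
size, so a shallow model can sample this density well only by fitting its score
badly. With two hidden layers, DSM learns the same density with polynomial size
and polynomially many samples. If the score may have a polynomial Lipschitz
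constant, the width barrier rises to $e^d$. The main tool is a dispersive
inequality for sums of ridge functions under the Gaussian measure that is
insensitive to cancellation between neurons. We also show that, in fixed
dimension, one spherical zero of the density reduces the time-uniform
approximation exponent of shallow networks to at most $1/(d-1)$.
\end{abstract}

\section{Introduction}

A diffusion model learns to undo a noising process \cite{HJA,SSK}. Here that
process is the Ornstein--Uhlenbeck (OU) diffusion
\[
 \mathrm dX_t=-X_t\dd t+\sqrt2\dd B_t,\qquad X_0\sim P_0 ,
\]
whose marginal $P_t$ has density $p_t$. Its time reversal is driven by the score
$s_t=\nabla\log p_t$. To generate samples, one fixes a grid of times $\tau_k$ with
step sizes $h_k$, fits a network $f_k$ to $s_{\tau_k}$ by minimizing the
denoising score matching (DSM) loss $\cJ_{\tau_k}$ \cite{Vin}, and runs the
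discretized reverse dynamics from Gaussian noise.

Liu, Yang and Zhu \cite{LYZ} analyzed this procedure for ReLU networks with one
hidden layer. They assume that $p_0$ is bounded and sub-Gaussian, has about $d/2$
derivatives, and has polynomially growing ratios $\partial^\nu p_0/p_0$. Width $m$
then gives squared approximation error of order $m^{-(d+3)/d}$ on each ball,
uniformly in time, and $n$ samples give total-variation error
$\widetilde O(n^{-(d+3)/(4d+6)})$. These exponents do not degenerate as $d$ grows,
but the constants grow at least exponentially. The theory therefore leaves open
whether a shallow diffusion model of moderate size can learn a well-behaved
distribution in high dimension.

A lower bound for approximating the score would not settle this question. A large
score error need not produce a large sampling error, and a sampler that applies a
new shallow network at every step is itself a deep network. We bound the error of
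the \emph{generated distribution} from below, and we determine exactly how much
the depth of the sampler can compensate for the shallowness of its networks.

\subsection{Main Results and Contributions}

The field $-\id:x\mapsto-x$ is the score of the standard Gaussian and uses no
data. We measure a sampler's loss against it, and its grid by the usual
discretization parameter:
\begin{equation}\label{eq:excess}
 \cE:=\sum_k h_k\bigl[\cJ_{\tau_k}(f_k)-\cJ_{\tau_k}(-\id)\bigr],
 \qquad \Delta:=d\sum_kh_k^2 .
\end{equation}
Population DSM minimizers over any class containing $-\id$ have $\cE\le0$. The
guarantees of \cite{BDDD,LYZ} require $\Delta$ to be small. We write $\pout$ for the
output density of the sampler used there; see Section~\ref{sec:setup}.

\begin{theorem}[Main result]\label{thm:main}
For all large $d$ there is an explicit density $p_0$ on $\RR^d$, satisfying all the
assumptions of \cite{LYZ} and
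\[
 \sup_{t\ge0}\sup_{x}\|\nabla^2\log p_t(x)+I_d\|_{\mathrm{op}}=O(1/\log d),
\]
for which the following hold as $d\to\infty$, with $m_d=\exp(d^{1/3}/\log d)$.
\begin{enumerate}[label=(\alph*)]
\item Every sampler with $\Delta=o(1)$ whose fields $f_k$ are shallow networks of
width at most $m_d$ satisfies
\[
 \TV(p_0,\pout)\ \ge\ e^{-\max\{\cE,0\}}-o(1).
\]
\item For each fixed $B\ge0$, some shallow ReLU sampler with width, weights and
number of steps polynomial in $d$ has $\Delta=o(1)$, $\cE\le B+o(1)$, and
$\TV(p_0,\pout)\le e^{-B}+o(1)$.
\item Empirical DSM over ReLU networks with two hidden layers achieves
$\EE\TV(p_0,\pout)=o(1)$ with network size, sample size and number of steps
polynomial in $d$.
\end{enumerate}
If the Hessian bound is relaxed to $O(d^3)$, the same conclusions hold with
$m_d=e^d$.
\end{theorem}

\paragraph{Depth separation for the generated distribution.}
By (a), a shallow model trained to optimality on unlimited data generates a law
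that is asymptotically singular with respect to $P_0$. In fact it returns Gaussian
noise. By (c), one more hidden layer removes the obstruction. Part (a) restricts
neither the weights nor the training algorithm, and it uses no complexity
assumption. It extends to sums of arbitrary functions of a limited number of
linear features, and to the path-norm classes of \cite{LYZ} at unlimited width.

\paragraph{An exact loss--accuracy tradeoff.}
Parts (a) and (b) identify $e^{-B}$ as the best error available at excess loss $B$,
for every width between a fixed power of $d$ and $m_d$. This function is
\emph{decreasing}. Small shallow samplers can generate $P_0$ accurately, but
only if their DSM loss is much worse than that of the predictor that ignores the
data. The failure thus comes from combining shallow networks with the DSM
objective.

\paragraph{A dispersive inequality for ridge sums.}
The target carries weak radial oscillations on many disjoint blocks of
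coordinates. We prove that the DSM loss of a shallow network is almost the same
for this target as for Gaussian data, with a \emph{relative} error that does not
depend on the weights (Section~\ref{sec:approx}). A network that does well on the
data must then do well on the Gaussian, and the sampler has to place mass there.

\paragraph{The role of the growth condition.}
Theorem~\ref{thm:main} concerns the constants in \cite{LYZ}. Their approximation
exponent in turn depends on the growth condition. For an analytic density that
vanishes on a sphere, the time-uniform squared error at width $m$ is at least of
order $m^{-1/(d-1)}$ (Section~\ref{sec:zero}).

\subsection{Related Work}

\paragraph{Neural Score Estimation and Sampling.}
Besides \cite{LYZ}, Cole and Lu \cite{CL} obtain dimension-free exponents with
deeper networks, under a Barron-type condition on the log-density. The results of
\cite{CCLLSZ,BDDD} bound the sampling error by the score error; see \cite{KTV} for
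a discussion of the components of the score error that do not affect the sampler.
Our sampling lower bound uses the familiar relative-entropy argument behind these
bounds and behind likelihood weighting \cite{SDME}, applied to the Gaussian
in place of the data.

\paragraph{Lower Bounds for Diffusion Models.}
The closest work is that of Dogariu and Bruna \cite{DB}. For Gaussian pushforwards
by narrow residual networks, they show that integrated squared score error
$\varepsilon^2$ can require shallow width $d^{\Omega(\varepsilon^{-4/5})}$, although
other shallow drifts generate the target efficiently. That bound is polynomial at
fixed accuracy, and it concerns the score. Ours is superpolynomial or exponential
at error $1-o(1)$, and it concerns the output law. Their observation that
non-denoising drifts can use the depth of the sampler, which is also familiar from
the control of neural ODEs \cite{RZ}, is one ingredient of
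Theorem~\ref{thm:main}(b). The other is a way to do so at the least possible cost
in DSM loss. The hardness results of \cite{Son,MV} apply to general efficient
estimators but rest on computational conjectures.

\paragraph{Depth Separation and Ridge Approximation.}
Oscillating radial targets, and the fact that ridge functions have Fourier support
on lines, come from Eldan and Shamir \cite{ES}. Their argument uses a density with
band-limited square root, which cannot be sub-Gaussian. Daniely \cite{Dan} treats
exponentially bounded weights, and Domingo-Enrich \cite{Dom} constructs pairs of
distributions that norm-bounded shallow discriminators cannot separate. Counting
dimensions degree by degree in an orthogonal expansion is classical in ridge
approximation \cite{Mai}, and a Hermite rank method is used in \cite{DB}. We use
such a count to build a Fourier multiplier, which yields the weight-free $L^1$
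estimate that the quadratic term of the DSM loss requires. In the other direction,
Bizeul \cite{Biz} shows that under strongly log-concave laws, Lipschitz functions
are approximated to fixed accuracy by polynomials of bounded degree. Each score
coordinate of our target is therefore easy to approximate to fixed accuracy. The
obstruction is the accumulation of small errors over many coordinates.

\subsection{Organization}
Section~\ref{sec:setup} fixes the models and the sampler, and
Section~\ref{sec:target} defines the targets. Section~\ref{sec:approx} computes the
DSM loss of a shallow network. Section~\ref{sec:sampling} derives the two sides of
the tradeoff. Section~\ref{sec:stats} treats empirical minimizers and completes the
proof of Theorem~\ref{thm:main}. Section~\ref{sec:zero} concerns the growth
condition. The appendices contain the full proofs.

\section{Problem Setup}\label{sec:setup}

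\subsection{Ornstein--Uhlenbeck Diffusion and Denoising Score Matching}

We write $\phi$ for the standard Gaussian density and measure in the dimension at
hand, and $\|\cdot\|_\phi$ for the $L^2(\phi)$ norm. The letters $c,C$ denote positive
absolute constants, and $y_+=\max\{y,0\}$. With $\sigma_t^2=1-e^{-2t}$ and
$Z\sim\phi$ independent of $X_0$, set
\[
 X_t=e^{-t}X_0+\sigma_tZ,\qquad U_tG(x)=\EE\,G(e^{-t}x+\sigma_tZ).
\]
The operator $U_t$ is symmetric on $L^2(\phi)$, contracts every $L^p(\phi)$, and
satisfies $\partial_iU_t=e^{-t}U_t\partial_i$. If $p_0=w\phi$, then $p_t=(U_tw)\phi$.
The DSM loss and the score risk are
\[
 \cJ_t(f)=\EE|f(X_t)+Z/\sigma_t|^2,\qquad \cR_t(f)=\EE|f(X_t)-s_t(X_t)|^2 .
\]
Their difference does not depend on $f$, so $\cJ$ may be replaced by $\cR$ in
\eqref{eq:excess}.

\subsection{Shallow Score Models}

A \emph{unit of rank $\ell$} is a real Borel function of polynomial growth that
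depends only on the projection of its argument onto a subspace of dimension at
most $\ell$. Let $\cU_{m,\ell}$ be the set of sums of $m$ such units. A vector
field has \emph{width $m$ and rank $\ell$} if each coordinate lies in $\cU_{m,\ell}$,
and it is \emph{shallow} if $\ell=1$. Shallow fields include all networks with one
hidden layer and activations of polynomial growth, with a linear skip connection
counted as one unit. The class $\cU_{m,\ell}$ is preserved by $U_t$ and by freezing
some of the variables.

As in \cite{LYZ}, $\mathcal F_{m,M}$ is the set of fields with coordinates
$\sum_{j\le m}c_j(w_j\cdot x+b_j)_+$, where $|w_j|^2+b_j^2=1$ and $\sum_j|c_j|\le M$.

\subsection{The Reverse Sampler}

A sampler consists of a grid $T=\tau_0>\dots>\tau_N\ge0$, with
$h_k=\tau_k-\tau_{k+1}$, and fields $f_0,\dots,f_{N-1}$. It starts from
$\widehat X_0\sim\phi$ and applies the exponential integrator
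\begin{equation}\label{eq:sampler}
 \widehat X_{k+1}=e^{h_k}\widehat X_k+2(e^{h_k}-1)f_k(\widehat X_k)
 +\sqrt{e^{2h_k}-1}\,\xi_k ,
\end{equation}
with independent $\xi_k\sim\phi$. The density of $\widehat X_N$ is $\pout$. Early
stopping is allowed but not required. We write
\[
 v_k:=f_k+\id,\qquad S:=\sum_kh_k\|v_k\|_\phi^2 .
\]

\section{Target Distributions and Regularity of Their Scores}\label{sec:target}

The targets depend on a block dimension $D$, a number of blocks $J\ge1$, an
amplitude $a$, and a frequency $\omega$. Put $\omega_0:=(64(8e)^{16})^4$; we make no
attempt to optimize absolute constants.

\begin{assumption}\label{asm}
The parameters satisfy $D\ge100$, $JD\le d/2$, $0<a\le1/2$, $\omega\ge\omega_0$, and
\[
 d\le W:=\omega^{D/32}.
\]
\end{assumption}

This assumption is in force in Sections~\ref{sec:target}--\ref{sec:stats}. The
number $W$ will be the width barrier. For $r\ge0$ and $x\in\RR^D$, define
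\[
 \Psi(r):=(r/D)^{4D}e^{-4(r-D)}\cos(\omega r+\vartheta),\qquad \psi(x):=\Psi(|x|^2),
\]
where $\vartheta=\frac\pi2-\frac{9D}2\arctan\frac{2\omega}9$. Then $|\psi|\le1$. Also
$\int\psi\dd\phi=0$, because this integral is a multiple of
$\operatorname{Re}[e^{i\vartheta}(9/2-i\omega)^{-9D/2}]$. Split the first $JD$
coordinates of $\RR^d$ into blocks $x^{(1)},\dots,x^{(J)}\in\RR^D$, and set
\begin{equation}\label{eq:target}
 p_0(x):=\phi(x)\prod_{j=1}^J\bigl(1+a\psi(x^{(j)})\bigr).
\end{equation}
The density $p_t$ has the same form, with $\psi_t:=U_t\psi$ in place of $\psi$. We
write $\mu_t=(1+a\psi_t)\phi$ for the law of one block and $r_t=s_t+\id$ for the
relative score.

\begin{prop}[Regularity and distance from the Gaussian]\label{prop:reg}
Let $\Lambda=\omega\sqrt D$. For $t\ge0$, unit vectors $e$, and $1\le i\le4$,
\[
 |\partial_e^i\psi_t|\le C\Lambda^i,\qquad
 \|\nabla^2\log p_t+I_d\|_{\mathrm{op}}\le Ca\Lambda^2,\qquad
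 \rho:=\int\sqrt{p_0\phi}\dd x\le e^{-ca^2J}.
\]
Moreover, $p_0$ is a sub-Gaussian Schwartz function, and
$|\partial^\nu p_0|/p_0$ is bounded by a multiple of $(1+|x|)^{|\nu|}$ for every $\nu$.
Hence $p_0$ satisfies Assumptions 1--4 of \cite{LYZ} at every order.
\end{prop}

The Hessian bound involves one block at a time, while the distance from $\phi$
accumulates over all blocks. This allows $P_0$ to be well conditioned and nearly
singular with respect to $\phi$ at once.

\section{Shallow Network Approximation of Scores}\label{sec:approx}

A single unit has exponentially small correlation with $\psi$. For a sum of units,
the triangle inequality is useless, since the units may be enormous and nearly
cancel. The next lemma bounds the correlation by the norm of the sum itself.

\begin{lem}[Dispersive inequality for ridge sums]\label{lem:disp}
Let $G\in\cU_{q,\ell}$ on $\RR^D$, and let $\lambda\in\mathbb C$ satisfy
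$\operatorname{Re}\lambda\ge8$. Then
\[
 \Bigl|\int G\,e^{-\lambda|x|^2/2}\dd x\Bigr|
 \le q^{3/4}|\lambda|^{3\ell/2}\Bigl(\frac{64}{|\lambda|}\Bigr)^{D/4}
 \int|G|\,e^{-|x|^2/2}\dd x .
\]
\end{lem}

\begin{proof}[Sketch of proof]
We construct an entire function that equals one on the $q$ subspaces, has small
integral over large balls, and grows in a controlled way in imaginary directions.
Applied as a Fourier multiplier to $e^{-\lambda|x|^2/2}$, it leaves the integral
against $G$ unchanged and produces a function that is uniformly small relative to
$e^{-|x|^2/2}$.
\end{proof}

Writing $\Psi$ as a superposition of complex exponentials gives the following.

\begin{prop}[One block]\label{prop:block}
Let $G\in\cU_{q,\ell}$ on $\RR^D$ with $\ell\le D/50$, and let $\Theta\in\{\Psi,\Psi'\}$.
Then
\[
 \Bigl|\int G(x)\,\Theta(|x|^2)\dd\phi\Bigr|\le qW^{-4}\int|G|\dd\phi .
\]
\end{prop}

Because this is a relative bound in $L^1$, it applies to the square of a network
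and can be iterated over the blocks.

\begin{theorem}[DSM loss of a shallow network]\label{thm:loss}
Let $f$ have width $m\le W-1$ and rank $\ell\le D/100$, and let $v=f+\id$. For all
$t\ge0$,
\begin{equation}\label{eq:loss}
 \bigl|\cR_t(f)-\cR_t(-\id)-\|v\|_\phi^2\bigr|\le\frac{2\|v\|_\phi^2+e^{-2t}}W .
\end{equation}
If instead $f\in\mathcal F_{m,M}$, with $m$ arbitrary and $d(M+2)\le W$, then the left
side is at most $2W^{-2}$.
\end{theorem}

\begin{remark}[Score approximation]
The quantity $\|v\|_\phi^2$ is the risk that $f$ would have if the data were
Gaussian. In particular, \eqref{eq:loss} gives $\cR_t(f)\ge\cR_t(-\id)-e^{-2t}/W$. By
de Bruijn's identity,
$\int_0^\infty\cR_t(-\id)\dd t=\KL(P_0\|\phi)\ge2\log(1/\rho)$. For the targets of
Theorem~\ref{thm:main}, the best integrated score error at width $m_d$ therefore
tends to infinity with $d$.
\end{remark}

\section{Consequences for Reverse-Process Sampling}\label{sec:sampling}

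\paragraph{Lower Bound.}
We collect the error terms in
\[
 \theta:=\sqrt\Delta+W^{-1}+\sqrt\rho .
\]

\begin{theorem}[Sampling lower bound]\label{thm:lower}
Suppose that every $f_k$ has width at most $W-1$ and rank at most $D/100$. Then
\[
 \TV(p_0,\pout)\ge e^{-\cE_+}-C\theta .
\]
The same holds at any width if $f_k\in\mathcal F_{m,M}$ for all $k$, $d(M+2)\le W$,
and $T\le W$.
\end{theorem}

\begin{proof}[Sketch of proof]
Theorem~\ref{thm:loss} gives $S\approx\cE$. Comparison with the stationary OU chain
bounds $\KL(\phi\|\pout)$ by about $S$. A set of almost full Gaussian measure must then
receive mass at least about $e^{-S}$, and some such set is almost null for $P_0$.
\end{proof}

\begin{remark}[Other models and samplers]
The rank condition covers networks of any depth in which each output coordinate
sees at most $D/100$ linear features of the input, such as convolutional networks
with a receptive field of that size. The condition on the grid is specific to
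\eqref{eq:sampler}. For the ancestral update
$x\mapsto e^h(x+\sigma_h^2f(x))+\sigma_h\xi$ of \cite{HJA}, the one-step divergence in
\eqref{eq:onestep} equals $\frac12(e^{2h}-1)|v(x)|^2$. If $\cE$ is defined with the
weights $\frac12(e^{2h_k}-1)$, the width statement holds for that sampler on every
grid, with the same proof and without the term $\sqrt\Delta$.
\end{remark}

\paragraph{A Matching Sampler.}
From now on, a quantity is called \emph{polynomial} if it is at most
$(d\omega/\varepsilon)^C$. A network has \emph{polynomial size} if its widths and the
magnitudes of its parameters are polynomial.

\begin{theorem}[Attainment of the tradeoff]\label{thm:match}
Let $0<\varepsilon<1/2$ and $\varepsilon\le B\le\log(1/\varepsilon)$. There is a sampler
with polynomially many steps and shallow ReLU fields of polynomial size such that
\[
 \Delta\le\varepsilon,\qquad S\le B+\varepsilon,\qquad
 \TV(p_0,\pout)\le e^{-B}+\varepsilon .
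\]
If its width is at most $W-1$, then $\cE\le B+\varepsilon+(2B+2)/W$.
\end{theorem}

\begin{proof}[Sketch of proof]
A drift in one coordinate sends a fraction $1-e^{-B}$ of the mass to a distant
region, at cost at most $B$. The loss barely sees what the networks do there. Two
more shallow steps, active only in that region, act together as a network with two
hidden layers and carry this mass to $P_0$.
\end{proof}

\section{Statistical Estimation via Denoising Score Matching}\label{sec:stats}

At each grid time, let $f_k$ now be a measurable minimizer of the empirical DSM
loss, computed from $n$ independent samples of $P_0$ with independent Gaussian
perturbations. Over $\mathcal F_{m,M}$, this is the estimator of \cite{LYZ}.

\begin{cor}[One hidden layer]\label{cor:shallow}
Let $m,M\ge2$. Suppose either that $m\le W-1$, or that $d(M+2)\le W$ and $T\le W$.
Then empirical DSM over $\mathcal F_{m,M}$ satisfies
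\[
 \EE\TV(p_0,\pout)\ge1-C\theta-\frac{Cd^3M^2(T+1)}{\sqrt n}.
\]
\end{cor}

\begin{theorem}[Two hidden layers]\label{thm:deep}
Let $0<\varepsilon<1/2$. There are a class of ReLU networks with two hidden layers
and polynomial size, and a uniform grid with polynomially many steps, both
depending only on $(d,\omega,\varepsilon)$, such that empirical DSM satisfies
$\EE\TV(p_0,\pout)\le\varepsilon$ for all $n$ above a polynomial threshold.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the well-conditioned target, take
\[
 \omega=\omega_0,\qquad D=\Bigl\lfloor\frac{d^{1/3}}{\log d}\Bigr\rfloor,\qquad
 J=\Bigl\lfloor\frac d{2D}\Bigr\rfloor,\qquad a=\frac1{D\log d}.
\]
Then $a\Lambda^2=\omega_0^2/\log d$ and $a^2J\asymp\log d$. Since $\log\omega_0>64$, we
have $W\ge m_d+1$ for large $d$. For the second target, take $\omega=d$, $a=1/2$,
$J=\lceil\sqrt{\log d}\,\rceil$ and $D=\lfloor d/(2J)\rfloor$. Then $a\Lambda^2\le d^3$,
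$a^2J\to\infty$, and $W\ge e^d+1$ for large $d$.

In both cases Assumption~\ref{asm} holds eventually, $\rho\to0$ by
Proposition~\ref{prop:reg}, and $W$ exceeds every fixed power of $d$. Part (a) is
Theorem~\ref{thm:lower}. Parts (b) and (c) are Theorems~\ref{thm:match}
and~\ref{thm:deep} with $\varepsilon=1/d$. For $B=0$, take $f_k=-\id$.
\end{proof}

\section{The Role of the Growth Condition}\label{sec:zero}

In this section $d$ is fixed. The density below is analytic and satisfies every
assumption of \cite{LYZ} except the growth condition on $\partial^\nu p_0/p_0$.

\begin{theorem}[Collapse of the approximation exponent]\label{thm:zero}
Let $d\ge3$ and $p_0\propto(|x|^2-1)^2\phi$. There is $c_d>0$ such that every shallow
field $f$ of width $m$ with continuous units satisfies
\[
 \cR_t(f)\ge c_d\,m^{-1/(d-1)}\qquad\text{for }0\le t\le c_d\,m^{-2/(d-1)} .
\]
\end{theorem}

Thus no amount of smoothness of $p_0$ can replace the growth condition in the
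time-uniform rate $m^{-(d+3)/d}$. The proof rests on a trace inequality for ridge
sums on spheres.

\section{Conclusion}

Shallow score networks can have good convergence exponents and still fail
completely in high dimension. On the targets \eqref{eq:target}, their DSM loss is
essentially the loss for Gaussian data, and the least sampling error compatible
with excess loss $B$ is $e^{-B}$. A second hidden layer restores polynomial
complexity.

The sampling lower bound concerns total variation and stochastic samplers. It makes
no claim about Wasserstein distance or about the probability-flow ODE. We also do
not claim that the exponent $1/3$ for well-conditioned targets is optimal.

\begin{thebibliography}{CCLLSZ23}
\bibitem[BDDD24]{BDDD} J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis.
Nearly $d$-linear convergence bounds for diffusion models via stochastic
localization. \emph{ICLR}, 2024.
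\bibitem[Biz]{Biz} P. Bizeul. Gaussian-rate polynomial approximation for strongly
log-concave measures. arXiv:2612.44755.
\bibitem[CCLLSZ23]{CCLLSZ} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang.
Sampling is as easy as learning the score: theory for diffusion models with minimal
data assumptions. \emph{ICLR}, 2023.
\bibitem[CL24]{CL} F. Cole and Y. Lu. Score-based generative models break the curse
of dimensionality in learning a family of sub-Gaussian probability distributions.
\emph{ICLR}, 2024.
\bibitem[Dan17]{Dan} A. Daniely. Depth separation for neural networks.
\emph{COLT}, 2017.
\bibitem[DB26]{DB} E. Dogariu and J. Bruna. Barron optimal transport I: generative
modeling. arXiv:2610.10875, 2026.
\bibitem[Dom22]{Dom} C. Domingo-Enrich. Depth and feature learning are provably
beneficial for neural network discriminators. \emph{COLT}, 2022.
\bibitem[ES16]{ES} R. Eldan and O. Shamir. The power of depth for feedforward neural
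networks. \emph{COLT}, 2016.
\bibitem[HJA20]{HJA} J. Ho, A. Jain, and P. Abbeel. Denoising diffusion
probabilistic models. \emph{NeurIPS}, 2020.
\bibitem[KTV26]{KTV} N. B. Khelifa, R. E. Turner, and R. Venkataramanan. Diffusion
models observe only gradients: a geometric perspective on score matching errors.
arXiv:2606.06179, 2026.
\bibitem[LYZ26]{LYZ} F. Liu, Y. Yang, and W. Zhu. Diffusion score estimation with
shallow neural networks: regularity, approximation, and finite-sample rates.
arXiv:2610.27206, 2026.
\bibitem[Mai99]{Mai} V. E. Maiorov. On best approximation by ridge functions.
\emph{J. Approx. Theory}, 99:68--94, 1999.
\bibitem[MV25]{MV} A. Montanari and V. Vu. Computational bottlenecks for denoising
diffusions. Preprint, 2025.
\bibitem[RZ23]{RZ} D. Ruiz-Balet and E. Zuazua. Neural ODE control for
classification, approximation, and transport. \emph{SIAM Review}, 65, 2023.
\bibitem[SDME21]{SDME} Y. Song, C. Durkan, I. Murray, and S. Ermon. Maximum
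likelihood training of score-based diffusion models. \emph{NeurIPS}, 2021.
\bibitem[Son24]{Son} M. J. Song. Cryptographic hardness of score estimation.
\emph{NeurIPS}, 2024.
\bibitem[SSK+21]{SSK} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon,
and B. Poole. Score-based generative modeling through stochastic differential
equations. \emph{ICLR}, 2021.
\bibitem[Vin11]{Vin} P. Vincent. A connection between score matching and denoising
autoencoders. \emph{Neural Computation}, 23:1661--1674, 2011.
\bibitem[VW96]{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and
Empirical Processes}. Springer, 1996.
\end{thebibliography}

\section*{Appendix}
\appendix

\section{Proofs for Section~\ref{sec:target}}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
Put $u=r/D$, so that the envelope of $\Psi$ is $A(r)=(ue^{1-u})^{4D}$. Leibniz's rule
gives $|A^{(i)}|\le4^i(1+1/u)^iA$. Since $A\le(ue^{1-u})^4$, it follows that
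$|A^{(i)}|\le4^4(1+u)^4e^{4-4u}$ for $i\le4$. Hence
$|\Psi^{(i)}(r)|\le C\omega^i(1+r/D)^{-2}$. The derivative $\partial_e^i\psi$ is a fixed
linear combination of the functions $\Psi^{(l)}(|x|^2)(e\cdot x)^{2l-i}$ with
$i/2\le l\le i$, so $|\partial_e^i\psi|\le C\Lambda^i$. This bound passes to $\psi_t$
because $\partial_e^i\psi_t=e^{-it}U_t\partial_e^i\psi$.

The matrix $\nabla^2\log p_t+I_d$ is block diagonal, and its nonzero blocks are
\[
 \frac{a\nabla^2\psi_t}{1+a\psi_t}-\frac{a^2\nabla\psi_t\nabla\psi_t^\top}{(1+a\psi_t)^2}.
\]
As $1+a\psi_t\ge1/2$, the Hessian bound follows.

On the interval $|r-D|\le\sqrt D$, we have $A\ge e^{-4}$, the $\chi^2_D$ density is at
least $c/\sqrt D$, and $\cos^2(\omega r+\vartheta)$ has average at least $1/4$. Thus
$\|\psi\|_\phi^2\ge c$. Using $\sqrt{1+y}\le1+y/2-y^2/16$ for $|y|\le1/2$ and
$\int\psi\dd\phi=0$, we obtain $\rho\le(1-ca^2)^J$.

Finally, $p_0/\phi$ takes values in $[2^{-J},2^J]$ and has bounded derivatives of all
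orders. The remaining assertions follow from this and Leibniz's rule.
\end{proof}

\section{Proofs for Section~\ref{sec:approx}}

\begin{proof}[Proof of Lemma~\ref{lem:disp}]
Write $G=\sum_{j\le q}G_j$, where $G_j$ depends only on the projection onto a subspace
$E_j$ of dimension at most $\ell$.

\emph{Step I: The multiplier.}
For $n\ge0$, let $V_n$ be the span of $\{\xi^{\otimes n}:\xi\in\bigcup_jE_j\}$. It consists
of real symmetric tensors, and $\dim V_n\le q\binom{n+\ell-1}n$. Choose an orthonormal
basis $\mathcal B_n$ of $V_n$. Identify each $A\in\mathcal B_n$ with the homogeneous
polynomial $A(\xi)=\langle A,\xi^{\otimes n}\rangle$, extended to $\mathbb C^D$. Define
\[
 b(\zeta):=e^{-\zeta\cdot\zeta}\sum_{n\ge0}\frac1{n!}\sum_{A\in\mathcal B_n}A(\zeta)^2,
 \qquad \zeta\cdot\zeta=\sum_i\zeta_i^2 .
\]
(On $\RR^D$ this is the Berezin transform of the projection onto $\bigoplus_nV_n$ in
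Fock space.) Bessel's inequality gives $\sum_{A\in\mathcal B_n}|A(\zeta)|^2\le|\zeta|^{2n}$,
with equality for $\zeta\in\bigcup_jE_j$. Therefore $b$ is entire, nonnegative on
$\RR^D$, and
\begin{equation}\label{eq:b1}
 b=1\ \text{ on }\bigcup_jE_j,\qquad |b(\xi+i\eta)|\le e^{2|\eta|^2}
 \quad(\xi,\eta\in\RR^D).
\end{equation}

For $A\in\mathcal B_n$, the Hermite polynomial $H=(n!)^{-1/2}\phi^{-1}A(-\nabla)\phi$ has
$\|H\|_\phi=1$. The Fourier transform of $H\phi$ has squared modulus
$e^{-|\xi|^2}A(\xi)^2/n!$. By Plancherel's theorem,
\[
 \int e^{-|\xi|^2}\frac{A(\xi)^2}{n!}\dd\xi=(2\pi)^D\int H^2\phi^2\dd x\le(2\pi)^{D/2}.
\]
By homogeneity, an additional factor $e^{-s|\xi|^2}$ multiplies this integral by
$(1+s)^{-n-D/2}$. Summing over $A$ and $n$, we obtain for $s>0$
\begin{equation}\label{eq:b2}
 \int b(\xi)e^{-s|\xi|^2}\dd\xi
 \le(2\pi)^{D/2}q\sum_{n\ge0}\binom{n+\ell-1}n(1+s)^{-n}
 =(2\pi)^{D/2}q\,(1+1/s)^\ell .
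\end{equation}

\emph{Step II: Two pointwise bounds.}
Let $\alpha=\operatorname{Re}\lambda$ and $g(x)=e^{-\lambda|x|^2/2}$, and set
\[
 \widetilde g(x):=(2\pi\lambda)^{-D/2}\int
 e^{ix\cdot\xi-\xi\cdot\xi/(2\lambda)}\,b\bigl(\xi/\sqrt{32}\bigr)\dd\xi .
\]
Without the factor $b$, this is the Fourier representation of $g$. Rescale $\xi$ and
apply \eqref{eq:b2} with $s=16\alpha/|\lambda|^2$. Since $1+1/s\le|\lambda|^2$,
\begin{equation}\label{eq:g1}
 |\widetilde g(x)|\le q|\lambda|^{2\ell}(32/|\lambda|)^{D/2}.
\end{equation}
Next shift the contour to $\RR^D+i\eta$, which \eqref{eq:b1} permits. Completing the
square gives
\[
 \int\bigl|e^{-(\xi+i\eta)\cdot(\xi+i\eta)/(2\lambda)}\bigr|\dd\xi
 =\bigl(2\pi|\lambda|^2/\alpha\bigr)^{D/2}e^{|\eta|^2/(2\alpha)} .
\]
By \eqref{eq:b1} and $\alpha\ge8$, it follows that
$|\widetilde g(x)|\le(|\lambda|/8)^{D/2}e^{-x\cdot\eta+|\eta|^2/8}$. The choice $\eta=4x$
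yields
\begin{equation}\label{eq:g2}
 |\widetilde g(x)|\le(|\lambda|/8)^{D/2}e^{-2|x|^2}.
\end{equation}
Raising \eqref{eq:g1} to the power $3/4$ and \eqref{eq:g2} to the power $1/4$, and
multiplying, we get
\begin{equation}\label{eq:g3}
 |\widetilde g(x)|\le q^{3/4}|\lambda|^{3\ell/2}(64/|\lambda|)^{D/4}e^{-|x|^2/2}.
\end{equation}

\emph{Step III: Equality of marginals.}
By \eqref{eq:b1}, the Fourier transforms of $g$ and $\widetilde g$ agree on each $E_j$.
The complex measures $g\dd x$ and $\widetilde g\dd x$ therefore have the same image
under projection onto $E_j$. Both have Gaussian decay, so
$\int G_jg\dd x=\int G_j\widetilde g\dd x$. Summing over $j$ gives
$\int Gg\dd x=\int G\widetilde g\dd x$, and \eqref{eq:g3} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Cauchy's formula $r^{4D}=\frac{(4D)!}{2\pi i}\oint_{|z|=1/2}e^{zr}z^{-4D-1}\dd z$ shows that
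\[
 \Psi(r)=\operatorname{Re}\int_{|z|=1/2}e^{-(4-z-i\omega)r}\dd\nu(z),
\]
where $\nu$ has total variation $(4D)!\,(2e/D)^{4D}\le(8e)^{4D}$. Differentiating in $r$
costs a factor of at most $2\omega$. After multiplication by $e^{-r/2}$, each exponential
becomes $e^{-\lambda r/2}$ with $\lambda=9-2z-2i\omega$. Here
$\operatorname{Re}\lambda\ge8$ and $\omega\le|\lambda|\le3\omega$. By
Lemma~\ref{lem:disp}, the claimed inequality holds with the constant
\[
 2\omega\,q\,(3\omega)^{3D/100}\Bigl(\frac{64(8e)^{16}}\omega\Bigr)^{D/4}
 \le q\,(3\omega)^{D/25}\omega^{-3D/16}\le q\,\omega^{-D/8}=qW^{-4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Expanding the squares gives
\begin{equation}\label{eq:expand}
 \cR_t(f)-\cR_t(-\id)=\int|v|^2\dd P_t-2\int v\cdot r_t\dd P_t .
\end{equation}

\emph{Step I: The quadratic term.}
Let $G\ge0$ belong to $\cU_{q,2\ell}$ on $\RR^D$. Since $U_tG\in\cU_{q,2\ell}$,
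Proposition~\ref{prop:block} gives
\[
 \Bigl|\int G\dd\mu_t-\int G\dd\phi\Bigr|=a\Bigl|\int(U_tG)\,\psi\dd\phi\Bigr|
 \le qW^{-4}\int G\dd\phi .
\]
Now let $G\ge0$ belong to $\cU_{q,2\ell}$ on $\RR^d$, with $q\le W^2$. Let $Q$ be any
product measure obtained from $\phi$ by replacing the laws of some blocks with $\mu_t$.
Make these replacements one at a time, freezing the other variables. Each changes
the integral of $G$ by a factor in $[1-qW^{-4},1+qW^{-4}]$. As $2J\le d\le W$,
\begin{equation}\label{eq:hybrid}
 \Bigl|\int G\dd Q-\int G\dd\phi\Bigr|\le dqW^{-4}\int G\dd\phi .
\end{equation}

\emph{Step II: The linear term.}
Let $g\in\cU_{q,\ell}$ on $\RR^d$ with $q\le W$. We claim that, for every coordinate $i$,
\begin{equation}\label{eq:linear}
 \Bigl|\int g\,r_{t,i}\dd P_t\Bigr|\le2qW^{-4}e^{-t}\|g\|_\phi .
\end{equation}
If $i$ lies in no block, then $r_{t,i}=0$. Otherwise, freeze all variables outside the
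block containing $i$. Within that block,
\[
 \int g\,r_{t,i}\dd\mu_t=a\int g\,\partial_i\psi_t\dd\phi
 =2ae^{-t}\int x_i\,(U_tg)\,\Psi'(|x|^2)\dd\phi .
\]
The function $x_iU_tg$ belongs to $\cU_{q,\ell+1}$, and its $L^1(\phi)$ norm is at most
$(\int g^2\dd\phi)^{1/2}$. By Proposition~\ref{prop:block}, the last display is at most
$qW^{-4}e^{-t}(\int g^2\dd\phi)^{1/2}$ in absolute value. Integrate over the frozen
variables, and use Cauchy--Schwarz and \eqref{eq:hybrid} for $g^2\in\cU_{q^2,2\ell}$. This
proves \eqref{eq:linear}.

\emph{Step III: Conclusion.}
Each coordinate $v_i$ lies in $\cU_{m+1,\ell}$, and $m+1\le W$. By \eqref{eq:hybrid}, the
first term of \eqref{eq:expand} differs from $\|v\|_\phi^2$ by at most $\|v\|_\phi^2/W$. By
\eqref{eq:linear}, the second is at most
\[
 4\sqrt d\,W^{-3}e^{-t}\|v\|_\phi\le W^{-1}\bigl(\|v\|_\phi^2+e^{-2t}\bigr)
\]
in absolute value. This proves \eqref{eq:loss}.

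If $f\in\mathcal F_{m,M}$, then $v_i=\sum_jc_jg_j$ with $\sum_j|c_j|\le M+2$, where the
$g_j\ge0$ are ReLU neurons with $\|g_j\|_\phi\le1$. Apply \eqref{eq:hybrid} to each product
$g_jg_{j'}$ and \eqref{eq:linear} to each $g_j$, with $q=1$. The total error is at most
$d^2(M+2)^2W^{-4}+4d(M+2)W^{-4}\le2W^{-2}$.
\end{proof}

\section{Proofs for Section~\ref{sec:sampling}}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\theta\le1/4$; in particular $h_k\le1$. Since
$\sum_kh_ke^{-2\tau_k}\le1/2$, Theorem~\ref{thm:loss} gives, under either hypothesis,
\begin{equation}\label{eq:S}
 S\le(1+4/W)\,\cE_++2/W .
\end{equation}

From the point $x$, a step of length $h$ of \eqref{eq:sampler} has law
\[
 K_{h,v}(x)=\mathcal N\bigl((2-e^h)x+2(e^h-1)v(x),\ (e^{2h}-1)I_d\bigr).
\]
The OU transition is $O_h(x)=\mathcal N(e^{-h}x,\sigma_h^2I_d)$. The formula for the
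divergence between two Gaussians gives
\begin{align}
 \KL\bigl(O_h(x)\,\|\,K_{h,v}(x)\bigr)
 &=\frac d2\bigl(e^{-2h}-1+2h\bigr)
 +2\tanh\frac h2\,\Bigl|v(x)-\frac{1-e^{-h}}2x\Bigr|^2\notag\\
 &\le dh^2+h\bigl(|v(x)|+h|x|/2\bigr)^2 .\label{eq:onestep}
\end{align}
The OU chain started from $\phi$ has law $\phi$ at every step, and the sampler also
starts from $\phi$. The chain rule for relative entropy, data processing, and
Minkowski's inequality yield
\[
 \KL(\phi\|\pout)\le\Delta+\bigl(\sqrt S+\sqrt\Delta/2\bigr)^2
 \le(1+\sqrt\Delta)S+2\sqrt\Delta .
\]

Let $A=\{\phi>p_0\}$. Then $\phi(A^c)+P_0(A)=\int\min\{\phi,p_0\}\dd x\le\rho$. Let $\beta$
be the probability that the output lies in $A$. The binary entropy of $y\in[0,1]$ is at
most $2\sqrt{1-y}$, so data processing for the indicator of $A$ gives
\[
 \KL(\phi\|\pout)\ge(1-\rho)\log(1/\beta)-2\sqrt\rho .
\]
Together with \eqref{eq:S}, these bounds show that
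$\log(1/\beta)\le\cE_++C\theta(1+\cE_+)$. Because $(1+y)e^{-y}\le1$, we obtain
$\beta\ge e^{-\cE_+}-C\theta$. Finally, $\TV(p_0,\pout)\ge\beta-P_0(A)\ge\beta-\rho$.
\end{proof}

\subsection{Approximation and Sampling Tools}

\begin{lem}\label{lem:2d}
Let $A,L\ge1$ and $0<\eta<1$. An $L$-Lipschitz function on $[-A,A]^2$ that is bounded
by $L$ is uniformly within $\eta$ of a shallow ReLU network whose width and parameters
are at most $(2AL/\eta)^C$.
\end{lem}

\begin{proof}
Extend the function periodically by reflection. Its Fej\'er mean of order
$(2AL/\eta)^{C}$ is within $\eta/2$ of it. This mean is a sum of plane waves whose
number, amplitudes and frequencies obey a bound of the same form. Replace the
profile of each wave by a sufficiently fine piecewise linear interpolant.
\end{proof}

\begin{lem}[{\cite[Theorem 2]{CCLLSZ}}]\label{lem:chen}
Let $\pi$ have second moment $\mathfrak m^2$, and suppose that the scores of its OU
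marginals $\pi_t$, $t\ge0$, are $L$-Lipschitz with $L\ge1$. Run \eqref{eq:sampler} on a
uniform grid from $T$ to $0$ with step $h\le c/L$. If
$\|f_k-\nabla\log\pi_{\tau_k}\|_{L^2(\pi_{\tau_k})}\le\eta$ for all $k$, then
\[
 \TV(\pi,\pout)\le C\Bigl[\sqrt{\KL(\pi\|\phi)}\,e^{-T}
 +\bigl(L\sqrt{dh}+L\mathfrak mh+\eta\bigr)\sqrt T\Bigr].
\]
\end{lem}

\subsection{The Matching Sampler}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
It suffices to prove the first three bounds with $C\varepsilon$ in place of
$\varepsilon$. The bound on $\cE$ then follows from \eqref{eq:loss}.

Among the coordinates outside the blocks, single out $y_1,\dots,y_J$ and $z$. Let $e$
be the unit vector of the coordinate $z$. By Proposition~\ref{prop:reg},
\[
 \TV(P_h,P_0)\le J\int|\psi_h-\psi|\dd\phi\le CJ\Lambda\sqrt{Dh}.
\]
Fix an inverse polynomial $h''$ with $\TV(P_{h''},P_0)\le\varepsilon$ and
$d(h'')^2\le\varepsilon^2$, and put $\eta=\varepsilon\sqrt{h''}$.

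\emph{Step I: A transport made of two shallow residual maps.}
Let $\chi$ be the $\chi^2_D$ law, and let $\mathsf T$ be the increasing map that pushes
$\chi$ to $(1+a\Psi)\chi$. Put $\kappa(r)=\sqrt{\mathsf T(r)/r}$. The map $\Phi$ that
multiplies each block $x^{(j)}$ by $\kappa(|x^{(j)}|^2)$ pushes $\phi$ to $P_0$.

Let $I$ be the interval between the quantiles of $\chi$ of orders $\delta$ and
$1-\delta$, where $\delta=\eta/(4J)$. Since $1/2\le1+a\Psi\le2$, both $I$ and $\mathsf T(I)$
lie between the quantiles of orders $\delta/2$ and $1-\delta/2$. The density of $\chi$ is
unimodal and at most one, and $\chi$ has mean $D$. By Markov's inequality, these
quantiles lie in $[\delta/2,2D/\delta]$, and between them the density is at least
$c\delta^2/D$. Hence $\kappa$ and its derivative are polynomially bounded on $I$. Extend
$\kappa|_I$ by constants to a Lipschitz function $\bar\kappa$ on $\RR$.

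Let $Q$ be a sum of univariate ReLU networks that approximates $|x|^2$ on
$\{x\in\RR^D:|x|\le\sqrt{2d/\eta}\}$, and let $L\ge1$. Define shallow ReLU fields $F_1,F_2$
as follows, with all other coordinates equal to zero.
\begin{itemize}
\item The $y_j$ coordinate of $F_1$ is $LQ(x^{(j)})$, and that of $F_2$ is $-LQ(x^{(j)})$.
\item For $i$ in block $j$, the $i$th coordinate of $F_2$ approximates
$(\bar\kappa(y_j/L)-1)x_i$ for $|x_i|,|y_j/L|\le4d/\eta$, by Lemma~\ref{lem:2d}.
\end{itemize}
After $\id+F_1$ is applied, $y_j/L$ is close to $|x^{(j)}|^2$. The map $\id+F_2$ then
rescales the blocks and restores $y_j$ exactly. With probability at least $1-\eta$, a
Gaussian vector $Z$ has $|Z|\le\sqrt{2d/\eta}$ and all its squared block norms in $I$.
Taking $L$ and the inverse approximation errors polynomially large, we obtain on this
event
\begin{equation}\label{eq:twostep}
 \bigl|(\id+F_2)\circ(\id+F_1)(Z)-\Phi(Z)\bigr|\le\eta .
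\end{equation}
The fields $F_1,F_2$ have polynomial size, and they neither read nor change $z$.

\emph{Step II: Moving the transport to a distant region.}
Write all terms of $F_l$, including constants and linear terms, as ReLU neurons. For
$R\ge9$, let $F_l^R$ be obtained by adding $u:=(z-R)/\sqrt R$ to every preactivation.
There is a polynomial $K\ge1$, independent of $R$, such that for $R\ge K^2$ the field
$F_l^R$ is $K$-Lipschitz and
\begin{equation}\label{eq:gate}
 F_l^R(x)=0\ \text{ if }|x|\le\sqrt R/K,\qquad
 |F_l^R(x+Re)-F_l(x)|\le K|z|/\sqrt R\ \text{ for all }x .
\end{equation}
The function $\iota=(u+2)_+-(u+1)_+$ equals one for $z\ge R-\sqrt R$ and zero for
$z\le R-2\sqrt R$. Set $G_1=F_1^R$ and $G_2=F_2^R-R\iota e$.

The last two steps of the sampler have lengths $h'=R^{-4}$ and $h''$. They use
\[
 v=\frac{2-e^h}{2(e^h-1)}\,G,\qquad (h,G)=(h',G_1),\ (h'',G_2),
\]
so that each has the form $x\mapsto(2-e^h)(x+G(x))+\sqrt{e^{2h}-1}\,\xi$.

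Both $G_1$ and $G_2$ are $(K+2\sqrt R)$-Lipschitz and vanish on the ball of radius
$\sqrt R/K$. For $R\ge4dK^2$, Gaussian concentration bounds the contribution of these two
steps to $S$ by
\[
 \frac{\|G_1\|_\phi^2}{h'}+\frac{\|G_2\|_\phi^2}{h''}
 \le CR^2\bigl(R^4+1/h''\bigr)e^{-R/(16K^2)} .
\]
This is at most $\varepsilon$ for all $R$ above a polynomial threshold.

Now start these two steps from $Re+Z$, and let $X'$ be the point reached after the
first. With probability at least $1-\varepsilon$, both $Z$ and the Gaussian vector of that
step have norm at most $\sqrt{2d/\varepsilon}$. On this event, \eqref{eq:gate} gives
\[
 |X'-Re-Z-F_1(Z)|\le K'/\sqrt R,
\]
with $K'$ polynomial and independent of $R$. Fix a sufficiently large polynomial $R$.
Then $\iota(X')=1$ on this event. By \eqref{eq:gate} and \eqref{eq:twostep},
\[
 |X'+G_2(X')-\Phi(Z)|\le2\eta
\]
with probability at least $1-2\varepsilon$.

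The final noise has variance at least $2h''$. Replacing $X'+G_2(X')$ by
$\Phi(Z)\sim P_0$ therefore changes the output law by at most
$2\varepsilon+C\eta/\sqrt{h''}\le C\varepsilon$ in total variation. By \eqref{eq:onestep} with
$v=0$ and Pinsker's inequality, the resulting law is within $C\varepsilon$ of $P_{h''}$.
Hence the last two steps carry $\mathcal N(Re,I_d)$ to within $C\varepsilon$ of $P_0$.

\emph{Step III: Sending mass to that region.}
Let $\pi=e^{-B}\mathcal N(0,I_d)+(1-e^{-B})\mathcal N(Re,I_d)$. With $R_t=Re^{-t}$, its OU
marginals are $\pi_t=w_t\phi$, where
\[
 w_t(z)=e^{-B}+(1-e^{-B})\exp(R_tz-R_t^2/2).
\]
The score of $\pi_t$ is $-\id+g_t(z)e$ with $g_t=\partial_z\log w_t$. The function $g_t$ is
$R_t$ times the logistic function of $R_tz-R_t^2/2+\log(e^B-1)$. Gaussian integration by
parts gives $\frac{\mathrm d}{\mathrm dt}\int\log w_t\dd\phi=\|g_t\|_\phi^2$. Since
$w_0\ge e^{-B}$,
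\begin{equation}\label{eq:cost}
 \int_0^\infty\|g_t\|_\phi^2\dd t=-\int\log w_0\dd\phi\le B .
\end{equation}

The explicit formula shows that the integrand is $CR^4$-Lipschitz in $t$, and that the
scores are $(1+R^2)$-Lipschitz in space. Also $\KL(\pi\|\phi)\le R^2/2$, and $\pi$ has
second moment at most $d+R^2$. Each $g_t$ can be approximated uniformly on $\RR$, to
any inverse polynomial accuracy, by a univariate ReLU network of polynomial size.

Use these networks on a sufficiently fine uniform grid of length $\log(R/\varepsilon)$,
with polynomially many steps. By Lemma~\ref{lem:chen}, the resulting law is within
$C\varepsilon$ of $\pi$. These steps contribute at most $\varepsilon$ to $\Delta$ and, by
\eqref{eq:cost}, at most $B+\varepsilon$ to $S$.

Finally, append the two steps of Step II. This shifts the earlier time labels by
$h'+h''$, which affects neither the dynamics nor $S$. The component of $\pi$ of weight
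$1-e^{-B}$ ends within $C\varepsilon$ of $P_0$, so
$\TV(p_0,\pout)\le e^{-B}+C\varepsilon$.
\end{proof}

\section{Proofs for Section~\ref{sec:stats}}

We use a standard consequence of symmetrization and Dudley's entropy bound
\cite[Sections 2.2--2.3]{VW}. Let $g_\zeta$ be indexed by a subset of $[-K,K]^p$, where
$K\ge1$. If $|g_\zeta|\le\Gamma$ and $|g_\zeta-g_{\zeta'}|\le\Gamma|\zeta-\zeta'|$ pointwise,
then the empirical measure $\mathbb P_n$ of $n$ independent samples from $\mathbb P$
satisfies
\begin{equation}\label{eq:ulln}
 \EE\sup_\zeta|(\mathbb P_n-\mathbb P)g_\zeta|\le CKp\,\|\Gamma\|_{L^2(\mathbb P)}/\sqrt n .
\end{equation}
Write $Y=-Z/\sigma_t$. The term $|Y|^2$ of the DSM loss does not depend on the predictor
and can be dropped. Each coordinate of $X_t$ has density at most $\frac32\phi$, so
$\EE|X_t|^4\le Cd^2$.

\begin{proof}[Proof of Corollary~\ref{cor:shallow}]
Let $g,g'$ range over normalized ReLU neurons. The largest deviation of the empirical
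mean of $|f(X_t)|^2-2f(X_t)\cdot Y$ over $\mathcal F_{m,M}$ is at most
\[
 dM^2\sup_{g,g'}\bigl|(\mathbb P_n-\mathbb P)gg'\bigr|
 +2M\sum_{i=1}^d\sup_g\bigl|(\mathbb P_n-\mathbb P)gY_i\bigr| .
\]
By \eqref{eq:ulln}, its expectation is at most $Cd^3M^2/(\sigma_t\sqrt n)$. We have
$-\id\in\mathcal F_{m,M}$ and
$\sum_kh_k/\sigma_{\tau_k}\le\int_0^T\sigma_t^{-1}\dd t\le T+1$. Hence
$\EE\,\cE_+\le Cd^3M^2(T+1)/\sqrt n$. Apply Theorem~\ref{thm:lower} conditionally on the
training data, and use $e^{-y}\ge1-y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
\emph{Step I: Approximation.}
The function $\psi_t$ is radial, say $\psi_t(x)=\Psi_t(|x|^2)$. The function
$g(y)=\psi_t(ye_1)$ is even, so
\[
 \Psi_t'(r)=\frac12\int_0^1g''(u\sqrt r)\dd u,\qquad |g'''(y)|\le|y|\sup|g''''| .
\]
Proposition~\ref{prop:reg} then gives $|\Psi_t'|\le C\Lambda^2$ and
$|\Psi_t''|\le C\Lambda^4$. For a coordinate $i$ in block $j$,
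\[
 r_{t,i}(x)=x_i\,\kappa_t(|x^{(j)}|^2),\qquad \kappa_t:=\frac{2a\Psi_t'}{1+a\Psi_t},
\]
where $|\kappa_t|+|\kappa_t'|\le C\Lambda^4$ uniformly in $t$.

Let $\eta$ be inverse polynomial, and let $\bar x$ be $x$ clipped coordinatewise to
$[-A,A]$. Linear combinations of first-layer neurons compute $x$ and $\bar x$ exactly,
and each $|\bar x^{(j)}|^2$ approximately. The second layer passes $-x$ through and
approximates $(u,r)\mapsto u\kappa_t(r)$ on $[-A,A]\times[0,DA^2]$, by Lemma~\ref{lem:2d}.
The resulting network is uniformly close to $-x+r_t(\bar x)$. Moreover,
$|r_t|\le C\Lambda\sqrt J$ and $P_t(\bar x\ne x)\le3de^{-A^2/2}$. With $A$ polynomial, we
conclude that there is a polynomial $K$ with the following property. For every $t$,
the class $\mathcal G$ of networks with two hidden layers whose widths and parameters
are bounded by $K$ contains a field with $\cR_t\le\eta$.

\emph{Step II: Estimation and sampling.}
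The scores $s_t$ are $C\Lambda^2$-Lipschitz, $\KL(P_0\|\phi)\le d$, and
$\EE|X_0|^2\le2d$. Take $T=\log(d/\varepsilon)$ and a sufficiently fine uniform grid
with polynomially many steps $N$. Lemma~\ref{lem:chen} gives
\[
 \TV(p_0,\pout)\le C\varepsilon+C\Bigl(T\sum_k\cR_{\tau_k}(f_k)\Bigr)^{1/2}.
\]
Choose $\eta=\varepsilon^2/(TN)$ in Step I. The losses indexed by $\mathcal G$ satisfy the
hypotheses of \eqref{eq:ulln} with $\Gamma$ equal to a polynomial multiple of
$1+|X_t|^2+|Y|^2$. Since $\tau_k\ge T/N$, the norm of $\Gamma$ is polynomial. Hence
$\EE\cR_{\tau_k}(f_k)\le2\eta$ once $n$ exceeds a polynomial threshold. Jensen's
inequality gives $\EE\TV(p_0,\pout)\le C\varepsilon$, and rescaling $\varepsilon$ completes
the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:zero}}

In this appendix, constants may depend on $d\ge3$.

\begin{lem}[Trace inequality for ridge sums]\label{lem:trace}
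Let $F$ be a sum of $q$ functions $Q(x)g(w\cdot x)$, where each $Q$ is a polynomial of
degree at most three and each $g$ is continuous with polynomial growth. For
$\varrho\in[1/2,4]$, the mean $\bar F$ of $F$ over $\{|x|=\varrho\}$ satisfies
$\bar F^2\le Cq^{1/(d-1)}\|F\|_\phi^2$.
\end{lem}

\begin{proof}
Let $F_{2j}$ be the Hermite component of $F$ of degree $2j$. Regard its symmetric
coefficient tensor as an operator $A_j$ on $(\RR^d)^{\otimes j}$. In coordinates with $w$
parallel to $e_1$, a summand of $F$ involves only multi-indices $\alpha$ with
$|\alpha|-\alpha_1\le3$. There are at most $C$ such multi-indices of order $j$, so
$\operatorname{rank}A_j\le Cq$.

Let $L_j$ be a radial Hermite polynomial of degree $2j$ and unit norm. Its tensor is
proportional to $V_j=\EE\,\zeta^{\otimes2j}$, where $\zeta$ is uniform on the unit sphere.
As an operator, $V_j$ has the same nonzero eigenvalues as the kernel
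$(\zeta\cdot\zeta')^j$ on the sphere. Therefore
\[
 \|V_j\|_{\mathrm{op}}\le\EE|\zeta_1|^j\le C(1+j)^{-(d-1)/2},\qquad
 \|V_j\|_{\mathrm{HS}}^2=\EE\,\zeta_1^{2j}\ge c(1+j)^{-(d-1)/2}.
\]
Since
$\langle A_j,V_j\rangle^2\le\operatorname{rank}(A_j)\|A_j\|_{\mathrm{HS}}^2\|V_j\|_{\mathrm{op}}^2$,
\begin{equation}\label{eq:rank}
 \langle F,L_j\rangle_\phi^2\le\|F_{2j}\|_\phi^2\min\bigl\{1,Cq(1+j)^{-(d-1)/2}\bigr\}.
\end{equation}

Let $l_j$ be the value of $L_j$ on the sphere of radius $\varrho$. By Mehler's formula,
$\sum_je^{-2js}l_j^2$ is the mean over $x$ and $y$ in that sphere of
\[
 \phi(y)^{-1}(2\pi\sigma_s^2)^{-d/2}\exp\bigl(-|y-e^{-s}x|^2/(2\sigma_s^2)\bigr).
\]
There $|y-e^{-s}x|^2\ge e^{-s}|x-y|^2$, so the mean is at most $Cs^{-1/2}$ for $0<s\le1$.
Thus $\sum_{j<K}l_j^2\le C\sqrt K$ for $K\ge1$.

The spherical mean of $U_sF$ equals $\sum_je^{-2js}\langle F,L_j\rangle_\phi\,l_j$. By
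Cauchy--Schwarz and \eqref{eq:rank}, its square is at most
\[
 C\|F\|_\phi^2\sum_{K=1,2,4,\dots}\sqrt K\min\bigl\{1,qK^{-(d-1)/2}\bigr\}
 \le Cq^{1/(d-1)}\|F\|_\phi^2 ,
\]
where the last step uses $d\ge3$. Let $s\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Computing the mean and variance of $|e^{-t}x+\sigma_tZ|^2$ shows that
$p_t=c_0(u^2+b^2)\phi$, where $c_0$ depends only on $d$ and
\[
 u(x)=e^{-2t}|x|^2+(d+2)\sigma_t^2-1,\qquad b^2=4\sigma_t^2-(2d+4)\sigma_t^4 .
\]
We may assume $(d+2)\sigma_t^2\le1/2$, so that $0\le b^2\le8t$; take $b\ge0$. The relative
score is $r_t=2u\nabla u/(u^2+b^2)$. Under the measure $|x|^2\dd\phi$, the function $u$ has
a bounded density. Hence
\begin{equation}\label{eq:z1}
 \|ur_t-2\nabla u\|_\phi^2=\int\frac{4|\nabla u|^2b^4}{(u^2+b^2)^2}\dd\phi\le Cb\le C\sqrt t .
\end{equation}

Let $v=f+\id$ and $F(x)=x\cdot(uv-2\nabla u)(x)$. This is a sum of at most $d(m+1)+1$
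functions of the form in Lemma~\ref{lem:trace}. The set $\{u=0\}$ is a sphere with radius
in $[1/2,1]$, and on it $F=-4e^{-2t}|x|^2\le-2$. Applying the lemma to
$x\mapsto F(x/\sqrt2)$, we obtain
\begin{equation}\label{eq:z2}
 4\le Cm^{1/(d-1)}\int F^2e^{-|x|^2}\dd x\le Cm^{1/(d-1)}\|uv-2\nabla u\|_\phi^2 .
\end{equation}
Finally, $\cR_t(f)\ge c_0\|uv-ur_t\|_\phi^2$. By \eqref{eq:z1} and \eqref{eq:z2}, this is at
least $cm^{-1/(d-1)}-C\sqrt t$, which proves the theorem for small enough $c_d$.
\end{proof}

\end{document}
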